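# Nyström Error Bounds by Interlacing: A Short and Gap-Free Proof for the Double Nyström Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Lim, Kim, Park & Jung (2015, Thm 3) bounds the errors of the standard and one-shot Nyström methods in terms of the quality of the samples and an eigengap. Their proof first shows that the computed principal subspace is close to the true one, and then converts this distance into an error bound. We give a proof that needs neither step. Singular value interlacing bounds from below both the part of the data that a Nyström method retains and the part that it discards. Since the total is fixed, the error bound follows. The argument treats both methods at once and gives a sharp bound with no eigengap.

**Contents.** A: Setting and Main Result. B: Analysis of the Error Bound. C: Consequences and Earlier Work.

Table 1: The steps of the original proof and their counterparts here.

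| Step in Lim et al. (2015) | Here |
|---|---|
| Optimality of the one-shot method (Thm 1, Cor 1) | not needed |
| From sample quality to retained trace (Lem 5, using Lem 6 and 7) | Eqn (6) |
| From retained trace to subspace distance, using the eigengap (Lem 4, upper bound) | not needed |
| From subspace distance to the two errors (Thm 2) | not needed; the errors come directly from the trace, Eqn (7) and (8) |
| Comparison of two measures of sample quality (Lem 4, lower bound) | Eqn (9) |

## A Setting and Main Result

In this section, we put the two Nyström methods in a common form and state the bounds. Eigenvalues and singular values $\sigma_i(\cdot)$ are listed in nonincreasing order and padded with zeros.

### A.1 The Two Nyström Methods

Let $\Phi\in\mathbb R^{d\times n}$ be the data in feature space. The kernel matrix $K=\Phi^\top\Phi$ has eigenvalues $\lambda_i=\sigma_i(\Phi)^2$ and orthonormal eigenvectors $v_i$. Let $U_k$ and $V_k=[v_1,\dots,v_k]$ contain the $k$ leading left and right singular vectors of $\Phi$. Put $K_k=\sum_{i\le k}\lambda_iv_iv_i^\top$ and $\gamma_k=\lambda_k-\lambda_{k+1}$.

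The samples are the columns of
$$W=\Phi\tilde V_\ell,\qquad \tilde V_\ell^\top\tilde V_\ell=I_\ell ,$$
and $\tilde V_k$ consists of any $k$ columns of $\tilde V_\ell$. As in Lim et al., $1\le k\le\operatorname{rank}(W)$, so that the methods can return $k$ directions.

Let $C=\Phi^\top W$ and $K_W=W^\top W$, and let $K_{W,k}$ be the rank-$k$ truncation of $K_W$. The *standard* method (Williams & Seeger, 2001) returns $\tilde K_k=CK_{W,k}^\dagger C^\top$. The *one-shot* method (Fowlkes et al., 2004) returns the rank-$k$ truncation of $CK_W^\dagger C^\top$.

The compact SVD $W=U_W\Sigma_WV_W^\top$ gives $WK_W^\dagger W^\top=U_WU_W^\top$ and $WK_{W,k}^\dagger W^\top=U_{W,k}U_{W,k}^\top$, where $U_{W,k}$ is the first $k$ columns of $U_W$. So each method returns the rank-$k$ truncation of $\Phi^\top BB^\top\Phi$, where
$$B=U_{W,k}\ \ \text{(standard)},\qquad B=U_W\ \ \text{(one-shot)}.$$
Explicitly, if $Z$ contains the $k$ leading left singular vectors of $B^\top\Phi$, the approximate principal directions and kernel matrix are
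$$\tilde U_k=BZ,\qquad \tilde K_k=\Phi^\top\tilde U_k\tilde U_k^\top\Phi .$$
For the standard method $Z$ is square, so $\tilde U_k$ is $U_{W,k}$ up to an orthogonal change of basis, which affects neither error below. Both $Z$ and $B$ keep the $k$ leading singular directions, so
$$\sigma_i(\tilde U_k^\top\Phi)=\sigma_i(B^\top\Phi),\qquad \sigma_i(B^\top W)=\sigma_i(W)\qquad(i\le k).\tag{1}$$

### A.2 The Error Bounds

The two errors of interest are $\|K-\tilde K_k\|_F$ and the normalized reconstruction error
$$\mathrm{NRE}(\tilde U_k)=\frac{\|\Phi-\tilde U_k\tilde U_k^\top\Phi\|_F}{\|\Phi\|_F}=\sqrt{\frac{\operatorname{tr}(K-\tilde K_k)}{\operatorname{tr}K}} .$$
The quality of the samples is measured by
$$\epsilon_2=\epsilon_2(\tilde V_k)=\operatorname{tr}K_k-\|\Phi\tilde V_k\|_F^2,\qquad 
\mathrm{PE}=\mathrm{PE}(V_k,\tilde V_k)=\|V_k-\tilde V_k\tilde V_k^\top V_k\|_F .$$

**Theorem 1** (Lim et al., 2015, Thm 3). *If $\gamma_k>0$, both methods satisfy*
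$$\mathrm{NRE}(\tilde U_k)-\mathrm{NRE}(U_k)\le\sqrt{\frac{2\epsilon_2}{\gamma_k}}\le\sqrt{\frac{2\lambda_1}{\gamma_k}}\;\mathrm{PE},\tag{2}$$
$$\|K-\tilde K_k\|_F-\|K-K_k\|_F\le\sqrt{\frac{2\epsilon_2}{\gamma_k}}\operatorname{tr}K\le\sqrt{\frac{2\lambda_1}{\gamma_k}}\;\mathrm{PE}\,\operatorname{tr}K.\tag{3}$$

Rem 1 treats the variant with $\mathrm{PE}$ under the radical. We obtain Thm 1 from the following stronger statement.

**Theorem 2.** *With no assumption on $\gamma_k$, both methods satisfy*
$$\mathrm{NRE}(\tilde U_k)^2\le\mathrm{NRE}(U_k)^2+\frac{\epsilon_2}{\operatorname{tr}K},\tag{4}$$
$$\|K-\tilde K_k\|_F\le\|K-K_k\|_F+\epsilon_2.\tag{5}$$

## B Analysis of the Error Bound

In this section, we prove both theorems. The only tool is Cauchy's interlacing inequality, whose textbook proof we include.

### B.1 The Proof of Theorem 2

**Lemma 1** (interlacing). *Let $A$ have $p$ columns, and let $Q\in\mathbb R^{p\times(p-c)}$ have orthonormal columns. Then for all $i\ge1$,*
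$$\sigma_{i+c}(A)\le\sigma_i(AQ)\le\sigma_i(A).$$

*Proof.* By the Courant–Fischer formula, $\sigma_i(A)$ is the maximum of $\min_{x\in S,\|x\|=1}\|Ax\|$ over $i$-dimensional subspaces $S$, and is zero if there are none. The number $\sigma_i(AQ)$ is the same maximum restricted to $S\subseteq\operatorname{col}(Q)$, which gives the upper bound. Every subspace of dimension $i+c$ contains an $i$-dimensional subspace of $\operatorname{col}(Q)$, which gives the lower bound. □

*Proof of Thm 2.* **The retained part.** We have $B^\top W=(B^\top\Phi)\tilde V_\ell$, and $\Phi\tilde V_k$ consists of $k$ columns of $W$. So Eqn (1) and the upper bound of Lem 1 give, for $i\le k$,
$$\sigma_i(\tilde U_k^\top\Phi)=\sigma_i(B^\top\Phi)\ \ge\ \sigma_i(B^\top W)=\sigma_i(W)\ \ge\ \sigma_i(\Phi\tilde V_k).\tag{6}$$
Squaring and summing yields $\operatorname{tr}\tilde K_k\ge\|\Phi\tilde V_k\|_F^2$, that is,
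$$\operatorname{tr}(K-\tilde K_k)-\operatorname{tr}(K-K_k)\le\epsilon_2.\tag{7}$$
Dividing by $\operatorname{tr}K$ gives Eqn (4).

**The discarded part.** Let $\mu,\tau\in\mathbb R^n$ list the eigenvalues of $K-\tilde K_k$ and $K-K_k$, respectively. Complete $\tilde U_k$ to an orthogonal matrix $[\tilde U_k\ \ Q]$. Then $K-\tilde K_k=(\Phi^\top Q)(\Phi^\top Q)^\top$, so the lower bound of Lem 1 gives
$$\mu_i=\sigma_i(\Phi^\top Q)^2\ge\lambda_{i+k}=\tau_i .$$
Hence $\|\mu-\tau\|_1=\sum_i(\mu_i-\tau_i)$ is exactly the left side of Eqn (7), and
$$\|K-\tilde K_k\|_F-\|K-K_k\|_F=\|\mu\|_2-\|\tau\|_2\le\|\mu-\tau\|_2\le\|\mu-\tau\|_1\le\epsilon_2.\tag{8}$$
This is Eqn (5). □

### B.2 The Proof of Theorem 1

*Proof.* Put $\eta=\epsilon_2/\operatorname{tr}K$. We have $\eta\ge0$ by Eqn (8), and $\eta\le1$ by the definition of $\epsilon_2$. By Thm 2, the left sides of Eqn (2) and (3) are at most $\sqrt\eta$ and $\eta\operatorname{tr}K$, respectively. Since $\gamma_k\le\operatorname{tr}K$,
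$$\eta\le\sqrt\eta\le\sqrt{\epsilon_2/\gamma_k}\,.$$
This proves the first inequality in each line.

For the second, drop the terms with $i>k$ from $\|\Phi\tilde V_k\|_F^2=\sum_i\lambda_i\|\tilde V_k^\top v_i\|^2$ to get
$$\epsilon_2\le\sum_{i\le k}\lambda_i\bigl(1-\|\tilde V_k^\top v_i\|^2\bigr)=\sum_{i\le k}\lambda_i\|v_i-\tilde V_k\tilde V_k^\top v_i\|^2\le\lambda_1\mathrm{PE}^2.\tag{9}$$
□

## C Consequences and Earlier Work

In this section, we discuss the form of the bounds, recover the other two theorems of Lim et al., and credit the ideas used above. None of this is needed for Section B.

### C.1 The Form of the Bounds

**Remark 1** (position of PE). The display of Thm 3 in the supplement of Lim et al. can be read with the factor $\sqrt{2\lambda_1\mathrm{PE}/\gamma_k}$. Their Lem 4 and Cor 4 correspond to $\sqrt{2\lambda_1/\gamma_k}\,\mathrm{PE}$, as stated here. Both error bounds hold under either reading. Indeed, Eqn (9) gives $\eta\le\sqrt\eta\le\mathrm{PE}$, and therefore
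$$\eta\le\sqrt\eta\le\sqrt{\mathrm{PE}}\le\sqrt{2\lambda_1\mathrm{PE}/\gamma_k}.$$
With PE under the radical, however, the comparison between the two upper bounds would say $\epsilon_2\le\lambda_1\mathrm{PE}$. This follows from Eqn (9) when $\mathrm{PE}\le1$, but is false in general. For $K=\operatorname{diag}(4,4,1,1)$, $k=\ell=2$ and $\tilde V_k=[e_3,e_4]$, we have $\epsilon_2=6>4\sqrt2=\lambda_1\mathrm{PE}$.

**Remark 2** (sharpness). Take $\Phi=\operatorname{diag}(\sqrt{\lambda_1},\dots,\sqrt{\lambda_{k+1}})$ with $\lambda_1>\lambda_{k+1}>0$, and let $\ell=k$ and $\tilde V_k=[e_2,\dots,e_{k+1}]$. Then $K-\tilde K_k=\lambda_1e_1e_1^\top$ and $\epsilon_2=\lambda_1-\lambda_{k+1}$. Both inequalities of Thm 2 are equalities.

**Remark 3** (all $\ell$ samples). Stopping the chain in Eqn (6) at $\sigma_i(W)$ proves Thm 2 with $\epsilon_2$ replaced by $\sum_{i\le k}(\lambda_i-\sigma_i(W)^2)$. By Lem 1, $\lambda_i\ge\sigma_i(W)^2$ for every $i$, so we may extend the sum to $i\le\ell$. Thus Thm 2 also holds with $\epsilon_2(\tilde V_\ell)=\operatorname{tr}K_\ell-\|W\|_F^2$, the quantity that the CAPS sampling scheme of Lim et al. is designed to reduce.

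### C.2 The Other Two Theorems

**Corollary 1** (Lim et al., 2015, Thm 1). *The one-shot method minimizes $\mathrm{NRE}(Y)$ over all $Y$ with $k$ orthonormal columns in $\operatorname{col}(W)$.*

*Proof.* Write $Y=U_WQ$, where $Q$ has orthonormal columns. By Lem 1 and Eqn (1), $\sigma_i(\Phi^\top Y)\le\sigma_i(\Phi^\top U_W)=\sigma_i(\Phi^\top\tilde U_k)$ for $i\le k$. Square, sum, and use $\mathrm{NRE}(Y)^2=1-\|\Phi^\top Y\|_F^2/\operatorname{tr}K$. □

**Corollary 2** (Lim et al., 2015, Thm 2, with the constant $\sqrt2$ improved to $1$). *Let $\tilde U_k$ be any matrix with $k$ orthonormal columns, let $\tilde K_k=\Phi^\top\tilde U_k\tilde U_k^\top\Phi$, and let $\epsilon_0=\mathrm{PE}(U_k,\tilde U_k)$ be the subspace distance. Then*
$$\mathrm{NRE}(\tilde U_k)\le\mathrm{NRE}(U_k)+\epsilon_0,\qquad \|K-\tilde K_k\|_F\le\|K-K_k\|_F+\epsilon_0\operatorname{tr}K .$$

*Proof.* Eqn (7) holds with equality when $\epsilon_2$ is replaced by $\epsilon_1=\operatorname{tr}K_k-\|\Phi^\top\tilde U_k\|_F^2$. The rest of the proof of Thm 2 uses only the orthonormality of $\tilde U_k$. So the two excess errors are at most $\sqrt{\eta_1}$ and $\eta_1\operatorname{tr}K$, where $\eta_1=\epsilon_1/\operatorname{tr}K\in[0,1]$. Eqn (9) applied to $\Phi^\top$ gives $\epsilon_1\le\lambda_1\epsilon_0^2$, and hence $\eta_1\le\sqrt{\eta_1}\le\epsilon_0$. □

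### C.3 Comparison with Earlier Work

The only earlier proof of Thm 1 that we know is the original one, summarized in Tbl 1. The ingredients of our proof are classical and have the following precedents.

**Remark 4** (the retained part). The projector form of the Nyström approximation goes back to Gittens (2011). Its rank-$k$ versions appear in Lim et al. (2015, Lem 2) and in Pourkamali-Anaraki & Becker (2019). For the standard method, Eqn (6) is a term-by-term version of the trace estimate in Lem 5 of Lim et al. They reach the one-shot method through a separate optimality theorem, which the matrix $B$ makes unnecessary. For the one-shot method, the first inequality of Eqn (6) is the known fact that Nyström eigenvalues dominate Ritz values; see Nakatsukasa & Tang (2026, Prop 3.1), who derive it from Persson, Meyer & Musco (2023). Eqn (9) is the gap-free half of Lem 4 of Lim et al.

**Remark 5** (the discarded part). The idea of comparing the spectrum of a residual with the optimal tail, term by term, comes from the reverse Eckart–Young theorem of Gu (2015, Thm 3.4). He uses it to pass from the Frobenius norm to the spectral norm. Tropp, Yurtsever, Udell & Cevher (2017, Thm 4.1 and App A.6) pass from the trace norm to the spectral norm for the one-shot approximation with random sketches, and note that their proofs extend to other Schatten norms. Eqn (8) is the same device, used to pass from the trace norm to the Frobenius norm. Drineas & Ipsen (2019) develop the general point that low-rank approximation errors do not require a gap.

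**Remark 6** (what is added). Our contribution is the observation that the two halves of one interlacing inequality prove all of Thm 1, for both methods together. The distance between $\operatorname{col}(U_k)$ and $\operatorname{col}(\tilde U_k)$, on which the original proof is built, never appears in Section B. The eigengap enters only through $\gamma_k\le\operatorname{tr}K$, when Thm 2 is weakened to the published form.

## References

Drineas, P. and Ipsen, I. C. F. Low-rank matrix approximations do not need a singular value gap. *SIAM J. Matrix Anal. Appl.*, 2019. arXiv:1801.00670.

Fowlkes, C., Belongie, S., Chung, F., and Malik, J. Spectral grouping using the Nyström method. *IEEE Trans. Pattern Anal. Mach. Intell.*, 2004.

Gittens, A. The spectral norm error of the naive Nyström extension. arXiv:1110.5305, 2011.

Gu, M. Subspace iteration randomization and singular value problems. *SIAM J. Sci. Comput.*, 2015. arXiv:1408.2208.

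Lim, W., Kim, M., Park, H., and Jung, K. Double Nyström method: An efficient and accurate Nyström scheme for large-scale data sets. *ICML*, PMLR 37:1367–1375, 2015, with supplementary material.

Nakatsukasa, Y. and Tang, Z. Finding accurate eigenvalues and eigenvectors of positive semi-definite matrices given a subspace. arXiv:2605.05043, 2026.

Persson, D., Meyer, R. A., and Musco, C. Algorithm-agnostic low-rank approximation of operator monotone matrix functions. arXiv:2311.14023, 2023.

Pourkamali-Anaraki, F. and Becker, S. Improved fixed-rank Nyström approximation via QR decomposition: Practical and theoretical aspects. *Neurocomputing*, 2019. arXiv:1708.03218.

Tropp, J. A., Yurtsever, A., Udell, M., and Cevher, V. Fixed-rank approximation of a positive-semidefinite matrix from streaming data. *NIPS*, 2017. arXiv:1706.05736.

Williams, C. K. I. and Seeger, M. Using the Nyström method to speed up kernel machines. *NIPS*, 2001.
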